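# Sharp Minimax Rates for Spectral Transfer from a Noisy Source

Claude

*Autonomous unpublished manuscript*

## Abstract

In spectral transfer, a low-rank regression matrix is estimated with the help of a fitted source matrix in whose singular bases it has sparse factors. Zhao, Kolar and Lv (2026) introduced this model and proved an error bound for their SMART estimator. That bound is nearly optimal when the source is exact and the target has bounded rank and condition number. We determine the minimax rate, up to constants, for every level of source noise and every source spectrum. The cost of source noise is governed by a count of the source singular values that lie close together. One estimator attains the rate without knowing the ranks, the sparsity or the source error. It needs no spectral gap, condition number bound, minimal signal strength or initializer. Under the hypotheses of SMART, our bound is never of larger order, and it is quadratic in the source error where the earlier bound has a square root. We also give a polynomial-time version, which is rate-optimal for bounded target rank once a crude initializer is available.

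## 1. Introduction

A study with many responses and few observations can often borrow a coefficient matrix fitted on a larger, related study. The effect sizes of the two studies may differ while their latent directions agree. Zhao, Kolar and Lv (2026), abbreviated ZKL below, model this by requiring the target singular vectors to be sparse combinations of the source singular vectors. The source matrix is observed with an error of size $\varepsilon$ in operator norm.

Their analysis leaves two difficulties. First, their lower bound treats only $\varepsilon=0$, so the cost of source noise is unknown. Second, their upper bound (ZKL, Theorem 1) tracks individual singular vectors. It requires geometric decay of both spectra and an accurate initializer, and it grows with the condition number of the target.

We resolve both difficulties. Source noise mainly mixes singular vectors whose singular values are close. Indeed, up to an error of order $\varepsilon/h$, the change of basis between the clean and the noisy source connects only singular values within distance $h$. We therefore estimate a banded correction of the source basis together with the sparse factors. Balancing the dimension of this correction against the error $\varepsilon/h$ gives an upper bound, and rotations inside clusters of singular values give a matching lower bound.

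To see the gain, take $p$ covariates, $p$ responses and $n\gtrsim p$ observations. Let the ranks, singular values, spectral gaps and noise variance be of order one, and let $\varepsilon\le1$. The squared error bound of ZKL, with its best tuning, and the minimax rate are respectively

$$
\frac{\log p}{n}+\min\Big\{\sqrt{\frac{\varepsilon p\log p}{n}},\ \frac{p\log p}{n}\Big\}
\qquad\text{and}\qquad
\frac1n+\min\Big\{\varepsilon^2,\ \frac pn\Big\}.
$$

Other spectra give different behavior. For example, equally spaced source singular values produce a term of order $n^{-2/3}$.

### 1.1 Related works

**Multi-task learning.** Bunea, She and Wegkamp (2012) selected rank and variables by penalized least squares. Ma, Ma and Sun (2020) treated two-way sparse reduced-rank regression by estimating one side at a time, a scheme that our polynomial-time method follows. Uematsu et al. (2019) developed the local analysis of sparse singular vectors on which ZKL build. In these works, the basis in which sparsity holds is known.

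**Transfer learning.** Ma, Gao, Ma and Duan (2026) obtain minimax results for transferring a singular subspace between well-conditioned matrices of equal rank. Yang and Ma (2026) study matrix completion with inexact row and column subspaces. Both describe the side information by a subspace and an angle. Sparse alignment depends on the basis inside the source subspace, so the whole source spectrum enters our rate. The closest work is ZKL, and Appendix A gives a term-by-term comparison.

**Tools.** The averaging in Lemma 2 is a known device for almost commuting matrices; see Hastings (2009), and Bhatia, Davis and McIntosh (1983) for related Fourier methods. Lemma 1 combines model selection (Birgé and Massart, 2001), the sign-pattern bound of Warren (1968) and the random separation argument of Dudley (1978). Zhang and Kileel (2023) give related covering bounds. Local packings of subspaces appear in Cai, Ma and Wu (2013) and Vu and Lei (2013). What is new here is the rate, the estimators that attain it, and the matching lower bound.

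### 1.2 Organization and notation

**Organization.** Section 2 gives the model, Section 3 the estimators and Section 4 the theorems. Section 5 evaluates the rate in examples, and Section 6 discusses limitations. The theorems are proved in the Appendix.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|P|_0$ for the number of nonzero entries of $P$. An *interval* is a set of consecutive integers, and $[p]=\{1,\dots,p\}$. Minimum and maximum are $\wedge$ and $\vee$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal unless stated otherwise.

## 2. Model setting and problem setup

We observe
$$Y=XC^*+E,$$
where $X\in\mathbb R^{n\times p}$ is fixed and $C^*\in\mathbb R^{p\times q}$. The clean source matrix has a singular value decomposition (SVD)
$$C^{(0)}=U^{(0)}\operatorname{diag}(a_1,\dots,a_{r_0})V^{(0)\top},\qquad a_1\ge\dots\ge a_{r_0}>0 .$$
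Ties are allowed, and we set $a_j=0$ for $j>r_0$. Fix $B>0$ and integers $1\le r\le r_0$ and $r\le s_u,s_v\le rr_0$.

**Assumption 1 (Containment and sparse alignment).** We have $\|C^*\|_F\le B$ and
$$C^*=U^{(0)}P_uP_v^\top V^{(0)\top},\qquad P_u,P_v\in\mathbb R^{r_0\times r},\quad |P_u|_0\le s_u,\quad |P_v|_0\le s_v .$$

We call the alignment *orthogonal* if each of $P_u$ and $P_v$ has mutually orthogonal columns, possibly zero. The factorization is then an SVD up to scaling, and this is the model of ZKL. Our upper bounds do not need orthogonality.

**Assumption 2 (Noisy source).** The observed source matrix satisfies $\|\widetilde C^{(0)}-C^{(0)}\|_2\le\varepsilon$.

We treat $\widetilde C^{(0)}$ as fixed. If it is fitted on independent data, our upper bounds hold conditionally on it.

## 3. Banded spectral transfer

Let $\widetilde U\in\mathbb R^{p\times p}$ and $\widetilde V\in\mathbb R^{q\times q}$ be the orthogonal matrices in a full SVD of $\widetilde C^{(0)}$, with singular values in nonincreasing order.

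A *left pattern* $\mathfrak m$ with $r'\le p\wedge q$ columns consists of:

1. a nonempty support $S\subseteq[p]\times[r']$;
2. a division of the increasing list of rows met by $S$ into consecutive groups $J_1,\dots,J_t$;
3. intervals $I_b$ with $J_b\subseteq I_b\subseteq[p]$, which may overlap.

With $m$ the last row met by $S$, define
$$\mathcal F(\mathfrak m)=\Big\{WP:\ P\in\mathbb R^{p\times r'},\ W\in\mathbb R^{p\times p},\ \operatorname{supp}P\subseteq S,\ \operatorname{supp}W\subseteq\textstyle\bigcup_b I_b\times J_b\Big\},$$
$$\kappa(\mathfrak m)=|S|\log\frac{er'm}{|S|}+\sum_b|I_b|\,(|J_b|\wedge r').$$
Here $\widetilde UW$ is a corrected source basis, and $P$ holds sparse coordinates in that basis. Right patterns are defined with $q$ in place of $p$.

The estimator $\widehat C$ minimizes, up to an additive error $\sigma^2$,
$$\|Y-XC\|_F^2+\lambda_0\sigma^2\{\kappa(\mathfrak m_u)+\kappa(\mathfrak m_v)\},\qquad C=\widetilde UF_uF_v^\top\widetilde V^\top . \tag{1}$$
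The minimization is over left and right patterns with the same number of columns, and over $F_u\in\mathcal F(\mathfrak m_u)$ and $F_v\in\mathcal F(\mathfrak m_v)$. The matrix $C=0$ is also allowed, with no penalty. The number $\sigma^2$ bounds the noise variance, and $\lambda_0$ is the universal constant of Lemma 1. There is no other tuning parameter.

### 3.1 A polynomial-time algorithm

Like the global optimizer analyzed by ZKL, the estimator (1) comes with no efficient algorithm. The following variant runs in polynomial time.

Take two disjoint folds of the sample whose designs satisfy $X_j^\top X_j\succeq\rho nI_p$, and let $\widehat C_1,\widehat C_2$ be their least squares estimators. For a matrix $Z$ with $r$ columns, let $\mathsf D(Z)$ be a matrix $F$ minimizing
$$\|Z-F\|_F^2+\frac{\lambda_0\sigma^2}{\rho n}\Big\{\sum_{j\le t}l_j(|T_j|+r)+\sum_{j<t}\log(e|T_j|)\Big\}. \tag{2}$$
Here $T_1,\dots,T_t$ ranges over partitions of the rows into successive intervals, $l_j\in\{0,\dots,r\}$, and the rows $T_j$ of $F$ must have rank at most $l_j$.

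The best fit on each interval is a truncated SVD, and (2) is additive over intervals. Hence $\mathsf D(Z)$ is computed from one SVD per interval, followed by dynamic programming over the endpoints.

Given $V_{\rm init}\in\mathbb R^{q\times r}$ with orthonormal columns, the algorithm has three steps.

1. Compute $\widehat F=\mathsf D(\widetilde U^\top\widehat C_1V_{\rm init})$.
2. Choose $\widehat U\in\mathbb R^{p\times r}$ with orthonormal columns whose span contains the columns of $\widetilde U\widehat F$.
3. Compute $\widehat G=\mathsf D(\widetilde V^\top\widehat C_2^\top\widehat U)$ and return $\widehat C^{\rm dp}=\widehat U\widehat G^\top\widetilde V^\top$.

## 4. Theoretical properties

The *spread* of an interval $I$ is $\max_{i,j\in I}|a_i-a_j|$. For $h\ge0$, define
$$N_u(h)=\max\sum_b k_b(|I_b|-1). \tag{3}$$
The maximum is over disjoint intervals $I_b\subseteq[p]$ of spread at most $h$, and integers $k_b$ with
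$$0\le k_b\le r\wedge|I_b\cap[r_0]|,\qquad \sum_bk_b\le s_u .$$
One may think of the target as using $k_b$ source directions in the cluster $I_b$, each of which can rotate toward the other $|I_b|-1$. Define $N_v(h)$ in the same way with $(q,s_v)$.

Put $\omega=\sigma^2/(\nu n)$, with $\sigma$ and $\nu$ as in Section 4.1, and set
$$\psi(s)=s\log\frac{err_0}{s},\qquad \Psi_u=\inf_{h>0}\Big\{\omega N_u(h)+\frac{B^2\varepsilon^2}{h^2}\Big\}.$$
With $\Psi_v$ defined likewise, our rate is
$$\mathcal R=B^2\wedge\big\{\omega\psi(s_u)+\omega\psi(s_v)+\Psi_u+\Psi_v\big\}. \tag{4}$$

### 4.1 Technical conditions

**Assumption 3 (Design).** $\|X\|_2^2\le\nu n$.

**Assumption 4 (Gaussian noise).** The rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|_2\le\sigma^2$.

Both are among the hypotheses of ZKL.

### 4.2 Upper bound analysis

**Theorem 1 (Error upper bound).** *Under Assumptions 1–4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
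$$\frac{1}{\nu n}\|X(\widehat C-C^*)\|_F^2\lesssim\mathcal R+\omega\log(e/\delta). \tag{5}$$
*In particular, if $X^\top X\succeq\rho nI_p$, then $\mathbb E\|\widehat C-C^*\|_F^2\lesssim(\nu/\rho)(\mathcal R+\omega)$.*

*If Assumptions 1 and 2 are dropped and $\operatorname{rank}(C^*)\le r$, then (5) holds with $\omega r(p+q)$ in place of $\mathcal R$.*

The proof is in Appendix B. The last assertion shows that an irrelevant source costs at most a constant factor over the target-only rate.

Let $\overline{\mathcal R}$ be (4) with $\psi(s)$ replaced by $\psi(s)+r(s\wedge r_0)$.

**Theorem 2 (Polynomial time).** *Let Assumptions 1–4 hold, and let $C^*$ have rank $r$ with right singular vectors $V^*$. Suppose that $V_{\rm init}$ is independent of the two folds of Section 3.1 and that $\sigma_{\min}(V^{*\top}V_{\rm init})\ge1/2$. Then, with probability at least $1-\delta$,*
$$\|\widehat C^{\rm dp}-C^*\|_F^2\lesssim(\nu/\rho)\{\overline{\mathcal R}+\omega\log(e/\delta)\}.$$

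The proof is in Appendix C, which also constructs an initializer. The source terms $\Psi_u,\Psi_v$ are the same as in Theorem 1. We have $\overline{\mathcal R}\asymp\mathcal R$ when $r$ is bounded, and also when $s_u,s_v\asymp rr_0$.

**Proposition 1 (Comparison with SMART).** *Assume the hypotheses of Theorem 1 of ZKL, and treat the same quantities as constants as they do. Let $\mathcal S$ be the square of their error bound, for any truncation levels. Take $B=\sqrt r\,\|C^*\|_2$, $s_u=|P_u|_0$ and $s_v=|P_v|_0$. Then*
$$\mathcal R\le\overline{\mathcal R}\qquad\text{and}\qquad\overline{\mathcal R}+\omega\log(e/\delta)\lesssim\mathcal S .$$

Appendix A proves this. It also converts (5) into a Frobenius bound under their restricted eigenvalue condition.

### 4.3 Minimax lower bound

Fix the dimensions, $r,s_u,s_v,B,\varepsilon$ and the entire spectrum $a_1,\dots,a_{r_0}$. Let $\Theta$ be the set of pairs $(C^*,\widetilde C^{(0)})$ that satisfy Assumptions 1 and 2 for some $U^{(0)},V^{(0)}$. Let $\Theta^\perp\subseteq\Theta$ be the subset with orthogonal alignment. Estimators may use $X$, $Y$, $\widetilde C^{(0)}$ and all the fixed parameters.

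**Theorem 3 (Minimax lower bound).** *Let $\Sigma=\sigma^2I_q$ and let Assumption 3 hold. For all values of the fixed parameters,*
$$\inf_{\check C}\sup_{\Theta}\mathbb E\|\check C-C^*\|_F^2\gtrsim\mathcal R .$$
*The same holds over $\Theta^\perp$ with $\psi(s)$ replaced by $\psi^\perp(s)=s\log\{er_0/(r\vee(s/r))\}$ in (4).*

The proof is in Appendix D.

**Remark.** If $\nu/\rho$ is bounded, the minimax risk over $\Theta$ is of order $\mathcal R$. It is attained by $\widehat C$ when $B^2\ge\omega$, and by the zero estimator otherwise.

The same conclusion holds over $\Theta^\perp$ when $s_u,s_v\ge r^2$, because then $\psi^\perp=\psi$. The lower bound of ZKL already assumes $s_u,s_v\ge r(r+1)$. The conclusion also holds for all sparsity levels when $r\le r_0^{1-c}$ with $c\in(0,1]$ fixed, because then $\psi^\perp\ge c\psi$.

## 5. Examples

**Separated spectra.** Suppose that $a_{j+1}^2\le(1-\tau)a_j^2$ for a fixed $\tau\in(0,1)$, as in ZKL. Let $m(h)=\#\{j\le r_0:a_j\le h\}$. An interval contributing to (3) starts at some $j\le r_0$ with $\tau a_j/2\le a_j-a_{j+1}\le h$. Hence
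$$N_u(h)\le p\{r\wedge m(2h/\tau)\},\qquad N_v(h)\le q\{r\wedge m(2h/\tau)\}. \tag{6}$$
Now let $p\ge q\vee2r_0$. The single interval $\{i\le p:a_i\le h\}$ gives $N_u(h)\ge p\{r\wedge m(h)\}/2$. Therefore, with constants depending on $\tau$,
$$\Psi_u+\Psi_v\asymp\omega pr\wedge\min_{0\le m<r}\Big\{\omega pm+\frac{B^2\varepsilon^2}{a_{r_0-m}^2}\Big\}.$$
Thus it is optimal to relearn the $m$ weakest source directions and to trust the rest. Bounded ranks give the rate in the Introduction. For $a_j=2^{r_0-j}$, the expression is of order
$$\omega p\min\Big\{r,\ \log\Big(1+\frac{B^2\varepsilon^2}{\omega p}\Big)\Big\}.$$

**Equally spaced spectra.** Let $p=q=r_0$, $a_j=(p+1-j)/p$, $r=1$ and $s_u=s_v=s$. An interval has spread at most $h$ exactly when its length is at most $1+\lfloor ph\rfloor$. So $N_u(h)+s\asymp\{s(1+ph)\}\wedge p$, and optimizing over $h$ gives
$$\mathcal R\asymp B^2\wedge\Big[\omega s\log\frac{ep}{s}+\min\big\{(\omega spB\varepsilon)^{2/3},\ \omega p\big\}\Big].$$
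The relative gaps tend to zero as $p$ grows, so this case lies outside the assumptions of ZKL.

## 6. Discussions

The count (3) determines the cost of source noise for every source spectrum. Our guarantees concern new estimators, and we do not claim that the $\ell_1$-penalized SMART estimator attains them.

Three questions remain open.

1. The polynomial-time method needs sample splitting and an initializer, and it pays the extra term $r(s\wedge r_0)$. We do not know how much of this is avoidable.
2. Over $\Theta^\perp$, the source terms always match. The sparsity terms may differ by a logarithm when $s<r^2$ and $r=r_0^{1-o(1)}$.
3. The lower bound concerns arbitrary source errors of operator norm at most $\varepsilon$, as in the theorem of ZKL. A specific random model for those errors may allow a faster rate.

## Appendix A. Comparison with Zhao, Kolar and Lv (2026)

We first restate their bound. Let $r_u$ be the left truncation level, $r_u^*$ the index of the last nonzero row of $P_u$, and $s_u(r_u)$ the number of nonzero entries of $P_u$ after row $r_u$. Define the nonnegative integers
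$$f_u=rr_u+s_u(r_u),\qquad g_u=r(r_u^*-r_u)_+-s_u(r_u),\qquad t_u=p-(r_u\vee r_u^*),$$
and their right-hand analogues. Let $d_1^*\ge\dots\ge d_r^*$ be the target singular values, and put
$$L=\log\frac{12r(p\vee q)}{\delta},\qquad \zeta=\varepsilon(2a_1+\varepsilon),\qquad \eta_r=1+\frac1\tau\Big\{\sum_j(d_1^*/d_j^*)^2\Big\}^{1/2}\ge\sqrt r .$$
Up to constants, their squared bound is
$$\mathcal S=\frac{\sigma^2\eta_r^2(r+f_u+f_v)L}{n}+\sigma d_1^*\sqrt{\frac Ln}\Big[(g_u+g_v)\zeta+r\big\{(r_u^*)^{1/4}\sqrt{t_u}+(r_v^*)^{1/4}\sqrt{t_v}\big\}\sqrt\zeta\Big].$$
They assume $a_{j+1}^2\le(1-\tau)a_j^2$ and $a_{r_0}\gtrsim1$, and they treat $\tau$, $\nu$ and the restricted eigenvalue parameters as constants. We do the same in this appendix.

*Proof of Proposition 1.* The inequality $\mathcal R\le\overline{\mathcal R}$ is immediate. Since $s_u\le f_u$, we have $\psi(s_u)+rs_u\lesssim\eta_r^2f_uL$. So the sparsity terms of $\overline{\mathcal R}$, and also $\omega\log(e/\delta)$, are bounded by a multiple of the first term of $\mathcal S$.

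Let $\theta=1\wedge(\varepsilon/a_{r_0})$. By (6), $N_u(h)=0$ for $h<\tau a_{r_0}/2$, and $N_u(h)\le rp$ for all $h$. Since $rp=f_u+g_u+rt_u$,
$$B^2\wedge\Psi_u\lesssim\omega rp\wedge B^2\theta^2\le\omega f_u+\sqrt\omega\,d_1^*\big(\sqrt{rg_u}+r\sqrt{t_u}\big)\theta .$$
The gap condition gives $a_1^2\ge(1-\tau)^{1-r_0}a_{r_0}^2\ge\tau r\,a_{r_0}^2$. Hence $\sqrt r\,\theta\lesssim\zeta$ and $\theta\le\sqrt\theta\lesssim\sqrt\zeta$. Also $\sqrt{g_u}\le g_u$. Thus $B^2\wedge\Psi_u\lesssim\mathcal S$, and the same argument applies to $\Psi_v$. ∎

**Their design condition.** Let $\|\Delta\|_{1,2}^2$ be the sum of the squared $\ell_1$ norms of the columns of $\Delta$. The restricted eigenvalue condition of ZKL gives
$$\|\Delta\|_F^2\lesssim n^{-1}\|X\Delta\|_F^2+n^{-1}(\log p)\|\Delta\|_{1,2}^2 .$$
They also assume that $C^*$ lies in a $\|\cdot\|_{1,2}$-ball of radius $R_{1,n}$ around an initializer, where $R_{1,n}^2\log p/n$ is at most a multiple of the first term of $\mathcal S$.

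Let $\check C$ minimize $\|X(C-\widehat C)\|_F$ over this ball. By convexity, $\|X(\check C-C^*)\|_F\le\|X(\widehat C-C^*)\|_F$. On the event (5), therefore,
$$\|\check C-C^*\|_F^2\lesssim\mathcal R+\omega\log(e/\delta)+R_{1,n}^2\frac{\log p}{n}\lesssim\mathcal S .$$

## Appendix B. Proof of Theorem 1

### B.1 Technical lemmas

**Lemma 1 (Selection among polynomial models).** *There is a universal constant $\lambda_0$ with the following property. Let $z=\mu+\xi$, where $\xi$ is a centered Gaussian vector with covariance at most $\varsigma^2I$. Let $(\mathcal G_m)$ be a finite family of nonempty sets. Suppose that each $\mathcal G_m$ lies in the image of a polynomial map of degree at most four in at most $\kappa_m$ variables, and that $\sum_me^{-5\kappa_m}\le2$.*

*Let $(\hat m,\hat\mu)$ minimize $\|z-f\|^2+\lambda_0\varsigma^2\kappa_m$ over $m$ and $f\in\mathcal G_m$, up to an error $\varsigma^2$. Then, with probability at least $1-\delta$,*
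$$\|\hat\mu-\mu\|^2\lesssim\inf_{m,\,f\in\mathcal G_m}\big\{\|f-\mu\|^2+\varsigma^2\kappa_m\big\}+\varsigma^2\log(e/\delta).$$

*Proof.* We use Warren's theorem: $\ell\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(4ed\ell/D)^D$ sign vectors in $\{\pm1\}^\ell$.

Fix $m$ and a polynomial parametrization with $1\le D\le\kappa_m+1$ variables. Let $\eta\in(0,1]$. Take $K$ unit vectors of the form $(f-\mu)/\|f-\mu\|$, with $f\in\mathcal G_m$, at pairwise distances at least $\eta$.

Suppose that $y=(\log K)/D\ge1$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Draw $\ell=\lceil2\pi(\log K)/\eta\rceil\le8Dy/\eta$ such hyperplanes independently. Since $\binom K2e^{-\ell\eta/\pi}<1$, some choice gives the $K$ vectors distinct sign vectors in $\{\pm1\}^\ell$. Each sign is that of a polynomial of degree at most four in the parameters. Warren's theorem therefore gives $e^y\le128ey/\eta$. Using $y\le e^{y/2}$, we obtain
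$$\log K\le2D\log(128e/\eta).$$
This bound also holds when $y<1$.

Let $W_m$ be the supremum of $|\langle\xi,f-\mu\rangle|/\|f-\mu\|$ over $f\in\mathcal G_m\setminus\{\mu\}$, and zero if this set is empty. Dudley's entropy integral (Vershynin, 2018, Theorem 8.1.3) gives $\mathbb EW_m\lesssim\varsigma\sqrt{\kappa_m+1}$. Gaussian concentration gives $\mathbb P(W_m>\mathbb EW_m+\varsigma\sqrt{2x})\le e^{-x}$. Take $x=5\kappa_m+\log(2/\delta)$ and sum over $m$. With probability at least $1-\delta$,
$$W_m^2\le c_1\varsigma^2\{\kappa_m+\log(e/\delta)\}\quad\text{for all }m,$$
where $c_1$ is universal.

For any $m$ and $f\in\mathcal G_m$, the definition of $\hat\mu$ gives
$$\|\hat\mu-\mu\|^2+\lambda_0\varsigma^2\kappa_{\hat m}\le\|f-\mu\|^2+\lambda_0\varsigma^2\kappa_m+\varsigma^2+2W_{\hat m}\|\hat\mu-\mu\|+2W_m\|f-\mu\| .$$
Apply $2xy\le2x^2+y^2/2$ to the last two terms and take $\lambda_0=2c_1$. The terms in $\kappa_{\hat m}$ cancel, and the claim follows. ∎

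Complete $U^{(0)}$ and $V^{(0)}$ to orthogonal matrices $U_{\rm full}$ and $V_{\rm full}$. Let $A$ be the $p\times q$ matrix with diagonal $(a_j)$ and zeros elsewhere, so that $C^{(0)}=U_{\rm full}AV_{\rm full}^\top$. Put $Q=\widetilde U^\top U_{\rm full}$ and $R=\widetilde V^\top V_{\rm full}$.

**Lemma 2 (Banding the change of basis).** *For every $w>0$ there are real matrices $Q_w,R_w$ of operator norm at most one such that*
$$\|Q_w-Q\|_2\vee\|R_w-R\|_2\le2\pi\varepsilon/w,$$
*and whose $(i,j)$ entries vanish whenever $|a_i-a_j|\ge w$.*

*Proof.* Write $\widetilde C^{(0)}=\widetilde U\widetilde A\widetilde V^\top$ and $E^{(0)}=\widetilde C^{(0)}-C^{(0)}$. Then
$$\widetilde U^\top E^{(0)}V_{\rm full}=\widetilde AR-QA,\qquad \widetilde V^\top E^{(0)\top}U_{\rm full}=\widetilde A^\top Q-RA^\top .$$
Weyl's inequality gives $\|\widetilde A-A\|_2\le\varepsilon$. Hence the matrices
$$H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad O=\begin{pmatrix}Q&0\\0&R\end{pmatrix}$$
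satisfy $\|HO-OH\|_2\le2\varepsilon$.

Let $g(x)=\sqrt2\cos(\pi x)\mathbf 1\{|x|\le1/2\}$ and $\phi(t)=(2\pi)^{-1}|\int g(x)e^{itx}dx|^2$. By Plancherel's theorem, $\phi$ is a probability density with second moment $\int(g')^2=\pi^2$. Its characteristic function $\chi=g*g$ is real and vanishes outside $(-1,1)$. With $\Pi_\lambda$ the spectral projections of $H$, define
$$O_w=\int e^{itH/w}Oe^{-itH/w}\phi(t)\,dt=\sum_{\lambda,\lambda'}\chi\Big(\frac{\lambda-\lambda'}{w}\Big)\Pi_\lambda O\Pi_{\lambda'} .$$
This matrix is real and has norm at most one. The derivative of $e^{itH/w}Oe^{-itH/w}$ in $t$ has norm at most $2\varepsilon/w$. Therefore
$$\|O_w-O\|_2\le\frac{2\varepsilon}{w}\int|t|\phi(t)\,dt\le\frac{2\pi\varepsilon}{w}.$$

Let $Q_w$ and $R_w$ be the diagonal blocks of $O_w$. The $i$th coordinate vector of either block is an eigenvector of $H^2$ with eigenvalue $a_i^2$. It therefore involves only the eigenvalues $\pm a_i$ of $H$. If $|a_i-a_j|\ge w$, all the numbers $\pm a_i\pm a_j$ have modulus at least $w$, and the $(i,j)$ entry vanishes. ∎

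### B.2 Proof of Theorem 1

*Step 1: Lemma 1 applies to (1).* An element of $\mathcal F(\mathfrak m)$ has the form $\sum_bW_{\cdot,J_b}P_{J_b,\cdot}$, and the $b$th summand is supported on the rows $I_b$. We use the $|S|$ entries of $P$ as variables. If $|J_b|\le r'$, we add the $|I_b||J_b|$ entries of $W_{I_b,J_b}$. Otherwise we treat the summand as a free $|I_b|\times r'$ matrix.

Thus $\mathcal F(\mathfrak m)$ lies in the image of a polynomial map of degree at most two in at most $\kappa(\mathfrak m)$ variables. The fitted values $XC$ in (1) then have degree at most four.

It remains to check summability. At most $\ell$ intervals of length $\ell$ contain a given $J_b$, and $\sum_{\ell\ge1}\ell e^{-5\ell}\le1$. Fix $(r',m,s)$ and put $x=s\log(er'm/s)$. There are at most $e^x$ supports of size $s$ with last row $m$, and each has at most $2^s$ divisions into groups. Since $x\ge s\vee\log(er'm)$,
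$$\sum_{\mathfrak m}e^{-5\kappa(\mathfrak m)}\le\sum_{r',m,s}2^se^{-4x}\le\sum_{r',m,s\ge1}\frac{(2e^{-2})^s}{(er'm)^2}<1 .$$
The sum over pairs of patterns, together with the zero model, is therefore at most two.

*Step 2: a good pattern.* The zero model gives (5) with $B^2$ in place of $\mathcal R$. It also settles the case $C^*=0$, so assume $C^*\ne0$. From now on, $P_u$ and $P_v$ are padded with zeros to $p$ and $q$ rows.

Fix $h>0$ and put $w=h/3$. For $b\in\mathbb Z$, define
$$T_b=\{i\in[p]:bw\le a_i<(b+1)w\},\qquad I_b=T_{b-1}\cup T_b\cup T_{b+1}.$$
Let $J_b$ be the set of nonzero rows of $P_u$ in $T_b$, and let $k_b=|J_b|\wedge r$. Let $m_u\le s_u\wedge r_0$ be the number of nonzero rows of $P_u$.

For $b$ in one residue class modulo three, the intervals $I_b$ are disjoint and have spread at most $h$, and the $k_b$ are admissible in (3). Hence
$$\sum_bk_b|I_b|\le3N_u(h)+m_u,\qquad\sum_bk_b\le m_u . \tag{7}$$
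Let $\mathfrak m_u$ consist of the support of $P_u$, the nonempty $J_b$ and the corresponding $I_b$. Lemma 2 shows that $Q_wP_u\in\mathcal F(\mathfrak m_u)$. Since $\psi$ increases on $[1,rr_0]$ and $\psi(s)\ge s$, (7) gives
$$\kappa(\mathfrak m_u)\le2\psi(s_u)+3N_u(h).$$
Construct $\mathfrak m_v$ in the same way from a bandwidth $h'$, with $w'=h'/3$.

*Step 3: approximation error.* We have $\widetilde U^\top C^*\widetilde V=QP_uP_v^\top R^\top$ and $\|P_uP_v^\top\|_F\le B$. By Lemma 2, the candidate $C=\widetilde UQ_wP_uP_v^\top R_{w'}^\top\widetilde V^\top$ satisfies
$$\|C-C^*\|_F\le6\pi B\varepsilon\,(1/h+1/h').$$
Lemma 1 and Assumption 3 now give (5), after taking the infimum over $h$ and $h'$. Integrating the tail gives the bound in expectation.

For the last assertion, take $S=[p]\times[r]$ and singletons $I_b=J_b$. This pattern contains every $p\times r$ matrix and has $\kappa=rp+p$. The analogous right pattern has $\kappa=rq+q$, and Lemma 1 applies with no approximation error. ∎

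## Appendix C. Proof of Theorem 2

Each model in (2) is the image of a polynomial map of degree at most two in $\sum_jl_j(|T_j|+r)$ variables. Let $\kappa$ be the expression in braces in (2), and let $\gamma=\sum_{l\ge0}e^{-10l}$. Summing over all models,
$$\sum e^{-5\kappa}\le\sum_{t\ge1}\gamma^t\Big\{\sum_{\ell\ge1}(e\ell)^{-5}\Big\}^{t-1}\le2 .$$

Condition on $V_{\rm init}$. The input to the first step is Gaussian, with covariance at most $\sigma^2I/(\rho n)$ and mean $F=\widetilde U^\top C^*V_{\rm init}$. We can write $F=QP_u\Gamma$, where $\Gamma=P_v^\top V_{\rm full}^\top V_{\rm init}$ and $\|P_u\Gamma\|_F\le B$.

Use the notation of Step 2 in Appendix B.2. The matrix $F'=Q_wP_u\Gamma$ is within $6\pi B\varepsilon/h$ of $F$. Its rows $T_b$ have rank at most $l_b=r\wedge(k_{b-1}+k_b+k_{b+1})$. By (7),
$$\sum_bl_b(|T_b|+r)\le3N_u(h)+m_u+3rm_u .$$

Discard the empty $T_b$ and merge adjacent intervals with $l_b=0$. At most $3m_u$ intervals have $l_b>0$, so at most $6m_u+1$ intervals remain. All but the last lie in $[r_0]$, because every index beyond $r_0$ belongs to $T_0$. By Jensen's inequality, the logarithmic part of $\kappa$ is at most $6m_u\log(er_0/m_u)\le6\psi(s_u)$.

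Apply Lemma 1 with these models and with the zero model. With probability at least $1-\delta/2$,
$$\|\widehat F-F\|_F^2\lesssim(\nu/\rho)\{\overline{\mathcal R}+\omega\log(e/\delta)\}.$$
Conditionally on $\widehat U$, the same argument on the right side gives the same bound for $\|\widehat G-G\|_F^2$, where $G=\widetilde V^\top C^{*\top}\widehat U$.

Finally, $C^*=\widetilde UF(V^{*\top}V_{\rm init})^{-1}V^{*\top}$ and $(I-\widehat U\widehat U^\top)\widetilde U\widehat F=0$. Therefore
$$\|\widehat C^{\rm dp}-C^*\|_F^2=\|\widehat G-G\|_F^2+\|(I-\widehat U\widehat U^\top)C^*\|_F^2\le\|\widehat G-G\|_F^2+4\|\widehat F-F\|_F^2 .\qquad∎$$

**An initializer.** Let $d_r^*$ be the smallest nonzero singular value of $C^*$. Let $C'$ be any estimator, independent of the two folds, with $\|C'-C^*\|_2\le d_r^*/4$. Take for $V_{\rm init}$ its leading $r$ right singular vectors. By Weyl's inequality,
$$\|C^*(I-V_{\rm init}V_{\rm init}^\top)\|_2\le2\|C'-C^*\|_2\le d_r^*/2 ,$$
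so $\sigma_{\min}(V^{*\top}V_{\rm init})\ge\sqrt3/2$.

Least squares on a third fold with $X_3^\top X_3\succeq\rho nI_p$ is one choice. By the usual net bound on the operator norm, it qualifies with probability at least $1-\delta$ once $d_r^{*2}$ exceeds a universal multiple of $\sigma^2\{p+q+\log(1/\delta)\}/(\rho n)$.

## Appendix D. Proof of Theorem 3

All hypotheses below share the observed source $\widetilde C^{(0)}=A$, where $A$ is the rectangular diagonal matrix of Appendix B. Only $Y$ can distinguish them. We always take $P_v=(I_r,0)^\top$, which has orthogonal columns and $|P_v|_0=r\le s_v$.

### D.1 Technical lemmas

**Lemma 3 (Testing).** *Suppose that a class contains $K\ge2$ pairs $(C_j,A)$ with $\Delta\le\|C_i-C_j\|_F^2\le\omega\log K$ for all $i\ne j$. Then its minimax risk is $\gtrsim\Delta$.*

*Proof.* The Kullback–Leibler divergences equal $\|X(C_i-C_j)\|_F^2/(2\sigma^2)$, which is at most $\frac12\log K$. Birgé's inequality (Massart, 2007, Corollary 2.18) bounds the smallest success probability of any test by the larger of $2e/(2e+1)$ and $\max{\rm KL}/\log K$. Apply it to the test that picks the $C_j$ nearest to the estimator. When this test errs, the squared loss is at least $\Delta/4$. ∎

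**Lemma 4 (Rotations within clusters).** *For every $h>0$, the minimax risk over $\Theta^\perp$ is*
$$\gtrsim B^2\wedge\frac{B^2\varepsilon^2}{h^2}\wedge\omega N_u(h).$$
*For $h=0$, the same holds with the middle term omitted.*

*Proof.* Assume $N_u(h)>0$. Take a maximizing family in (3), and discard the terms with $k_b=0$ or $|I_b|=1$. Replace $k_b$ by $k_b\wedge\lfloor|I_b|/2\rfloor$, which loses at most a factor of three.

Let $J_b\subseteq[r_0]$ be the first $k_b$ indices of $I_b$. Put $\ell_b=|I_b|-k_b$, so that $\ell_b\ge|I_b|/2\ge k_b$. Then
$$D=\sum_bk_b\ell_b\ge N_u(h)/6 .$$

*A packing.* There is a universal constant $c_2$ such that at least 95% of the matrices $Z_b\in\{\pm1\}^{\ell_b\times k_b}$ satisfy $\|Z_b\|_2\le c_2\sqrt{\ell_b}$ (Vershynin, 2018, Theorem 4.4.5). So a fraction at least $0.95^D\ge e^{-D/16}$ of the tuples $Z=(Z_b)$ satisfy all these bounds.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$ of all tuples. Greedy selection therefore gives $K\ge e^{D/16}$ tuples that satisfy the norm bounds and have pairwise Hamming distances above $D/4$. In particular, $K\ge2$.

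*The sources.* For $\theta\in(0,1]$, set
$$G_b=\frac{\theta Z_b}{c_2\sqrt{\ell_b}},\qquad\Omega_b=\begin{pmatrix}0&-G_b^\top\\G_b&0\end{pmatrix},\qquad O_b=(I+\Omega_b)(I-\Omega_b^2)^{-1/2}.$$
The matrix $O_b$ is orthogonal, with eigenvalues $e^{i\arctan x}$ where $|x|\le\theta$. Thus $\|O_b-I\|_2\le\theta$.

Let $Q_Z\in\mathbb R^{p\times p}$ act as $O_b$ on each $I_b$ and as the identity elsewhere. Let $R_Z\in\mathbb R^{q\times q}$ act as $O_b$ on each $I_b$ contained in $[r_0]$, and as the identity elsewhere. The clean source $C^{(0)}_Z=Q_ZAR_Z^\top$ has the prescribed spectrum.

The difference $C_Z^{(0)}-A$ is supported on the blocks $I_b\times(I_b\cap[r_0])$, which share no rows or columns. There are two kinds of block.

- If $I_b\subseteq[r_0]$, the block is $O_bA_bO_b^\top-A_b$, where $A_b=\operatorname{diag}(a_i:i\in I_b)$. Subtracting a multiple of the identity from $A_b$ leaves the block unchanged and makes $\|A_b\|_2\le h/2$. So the block has norm at most $\theta h$.
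- Otherwise $I_b$ contains an index with $a_i=0$, so $a_i\le h$ throughout $I_b$. The block is $O_b-I$ times a matrix of norm at most $h$.

Hence $\|C^{(0)}_Z-A\|_2\le\theta h$, and Assumption 2 holds whenever $\theta h\le\varepsilon$.

*The targets.* Let the rows $J_b$ of $P_u$ equal $\beta_b(I_{k_b},0)$, with $\beta_b^2=B^2\ell_b/D$, and let all other rows vanish. The columns of $P_u$ have disjoint supports, $|P_u|_0\le s_u$ and $\|P_u\|_F=B$. Put $C_Z=Q_ZP_uP_v^\top R_Z^\top$. Each $C_Z$ is within $2\theta B$ of $P_uP_v^\top$, so
$$\|C_Z-C_{Z'}\|_F^2\le16\theta^2B^2 .$$

For the separation, consider the rows $I_b\setminus J_b$ of $Q_{Z'}^\top(C_Z-C_{Z'})R_Z$. The matrix $C_{Z'}$ contributes zero to these rows. Up to zero columns, $C_Z$ contributes
$$\beta_b(I+G_b'G_b'^\top)^{-1/2}(G_b-G_b')(I+G_b^\top G_b)^{-1/2}.$$
Both inverse square roots have singular values at least $1/\sqrt2$. Therefore
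$$\|C_Z-C_{Z'}\|_F^2\ge\frac14\sum_b\beta_b^2\|G_b-G_b'\|_F^2\ge\frac{\theta^2B^2}{4c_2^2}.$$

Choose $\theta^2=1\wedge(\varepsilon^2/h^2)\wedge\{\omega D/(256B^2)\}$, omitting the middle term if $h=0$. If $\theta=0$ there is nothing to prove. Otherwise $16\theta^2B^2\le\omega\log K$, and Lemma 3 gives the claim. ∎

**Lemma 5 (Sparse factors).** *The minimax risk is $\gtrsim B^2\wedge\omega\psi(s_u)$ over $\Theta$, and $\gtrsim B^2\wedge\omega\psi^\perp(s_u)$ over $\Theta^\perp$.*

*Proof.* Take $C^{(0)}=A$ with the coordinate bases, and write $s=s_u$. If $r_0<256$, then $\psi(s)$ is bounded. In that case apply Lemma 3 to $\pm\beta e_1e_1^\top$, with $\beta^2=B^2\wedge(\omega\log2)/4$.

Now let $r_0\ge256$ and $k=1\vee\lfloor s/(256r)\rfloor$. We use $g$ groups of $t$ columns, where
$$(g,t)=(1,r)\ \text{ for }\Theta,\qquad(g,t)=\Big(1\vee\Big\lfloor\frac r{256k}\Big\rfloor,\ r\wedge\Big\lceil\frac k2\Big\rceil\Big)\ \text{ for }\Theta^\perp .$$
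In both cases $r/1024\le gt\le r$ and $s/(512r)\le k\le s/r$. Thus $m=gtk$ satisfies $s\lesssim m\le s$. Also $L=\lfloor r_0/(gk)\rfloor\ge256$.

In the first case $gk\le s/r$, so $m\log L\gtrsim\psi(s)$. In the second case $gk\le r\vee(s/r)$, so $m\log L\gtrsim\psi^\perp(s)$.

Give each group $k$ cells of $L$ rows in $[r_0]$, with all cells disjoint. Form a support by letting each column choose one row from each cell of its group. There are $L^m$ such supports. At most $2^mL^{3m/4}\le L^{7m/8}$ of them share $m/4$ or more entries with a given one. So we can select $K\ge L^{m/8}\ge2$ supports with pairwise overlaps below $m/4$.

On each support we place a matrix $Z$ with entries in $[-1,1]$, of which at least $m/2$ have modulus one. For $\Theta$, use all ones.

For $\Theta^\perp$, fill the columns in order. Orthogonality to the earlier columns of the same group imposes at most $t-1<k/2$ homogeneous linear equations on the $k$ entries. Choose a vertex of the polytope of solutions in $[-1,1]^k$. It has at least $k-(t-1)>k/2$ coordinates of modulus one. Columns in different groups have disjoint supports, so $Z$ has orthogonal columns.

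In both cases $\|Z\|_F^2\le m$, and $m/4\le\|Z-Z'\|_F^2\le4m$ for distinct selected supports. Set $P_u=\beta Z$ with $\beta^2m=B^2\wedge(\omega m\log L)/32$, and apply Lemma 3. ∎

### D.2 Proof of Theorem 3

We first show that the minimax risk over $\Theta^\perp$ is $\gtrsim B^2\wedge\Psi_u$.

If $\varepsilon=0$, then $\Psi_u=\omega N_u(0)$, because $N_u(h)=N_u(0)$ for small $h$. Lemma 4 with $h=0$ then applies. If $N_u$ vanishes identically, then $\Psi_u=0$.

In the remaining case, the inequality $\omega N_u(h)\le B^2\varepsilon^2/h^2$ holds for small $h$ and fails for large $h$. Choose $h$ such that it holds at $h/2$ and fails at $h$. The first fact gives $\Psi_u\le8B^2\varepsilon^2/h^2$. The second, with Lemma 4, shows that the risk is $\gtrsim B^2\wedge(B^2\varepsilon^2/h^2)\gtrsim B^2\wedge\Psi_u$.

Lemma 3 involves only Frobenius distances, so every construction can be transposed to give the corresponding bound on the right side. Together with Lemma 5 and the inclusion $\Theta^\perp\subseteq\Theta$, this gives a lower bound of order $B^2\wedge x$ for each of the four summands $x$ in (4), with $\psi^\perp$ in place of $\psi$ for $\Theta^\perp$. Averaging the four bounds proves both assertions. ∎
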